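# Can Imitators Live Together? Improving Rules in a Mixed Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag characterized the imitation rules that raise average payoffs in every multi-armed bandit when everyone uses the same rule. We ask whether a population still learns when its members permanently use different rules of this kind. We consider an infinite population with random sampling and finitely many non-stationary improving rules that ignore the names of actions. Each such rule has a *rate*, the slope of its net switching in payoff differences. The population learns the best action present if all rules have the same rate, or if all are proportional imitation rules. In contrast, take any two distinct rates, however close, and any split of the population between them. We construct rules with these rates and a riskless bandit in which, from an open set of initial states, the best action dies out and an arbitrarily large majority ends up using the worst action. The construction uses non-monotone rules, small payoff differences, and a number of actions that depends on the ratio of the two rates.

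*JEL Classification:* C72, C73, D83.

*Keywords:* social learning, imitation, improving rule, heterogeneity, multi-armed bandit, replicator dynamic.

## 1 Introduction

Schlag [10] judges a behavioral rule in two ways. Either an individual enters the population at a random position and treats every round as if she had just arrived, or everybody is assumed to use the same rule. Both approaches lead to the *improving* rules. Both also exclude any correlation between the rule that an individual uses and the action that she currently plays.

This correlation cannot be excluded when people use different rules and keep them, since a fast learner will soon be found at other actions than a slow one. Suppose then that everybody follows Schlag's advice to use an improving rule, but that not everybody picks the same one. Does the population learn?

We answer this for an infinite population with random sampling and finitely many non-stationary improving rules that depend only on payoffs. Such a rule has two ingredients. Its *rate* determines net switching towards higher payoffs. Its *background switching* is symmetric, and has no effect on the dynamic of a population that uses only this rule. We show the following.

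- If all rules have the same rate, the population learns the best action present, whatever the background switching. This covers all mixtures of dominant rules in our class.
- If there is no background switching, the population learns, whatever the rates. This covers all mixtures of proportional imitation rules.
- For any two distinct rates there are rules with these rates, a riskless bandit and an open set of initial states with the following property. At first almost everybody uses an almost optimal action. Eventually almost everybody uses the worst action, and the best action dies out.

The third statement is the main result. It applies even if 99 percent of the population use dominant rules and the rest use rules whose rate is one percent lower. It needs sufficiently many actions, and the rules constructed are not monotone in payoffs. The failure is necessarily dynamic, because we also show that every convergent trajectory learns. In the construction some rare actions oscillate forever, and the oscillation pumps the population towards the worst action.

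Sections 2 and 3 set up the model. Section 4 contains a preliminary lemma and Section 5 the positive results. Section 6 derives the dynamic under small payoff differences. Section 7 states the main theorem, which is proved in the Appendix. Section 8 discusses assumptions and earlier work.

## 2 The Scenario

There is a finite set of actions $A=\{1,\dots,n\}$. Action $i$ yields a payoff with mean $\pi_i$, drawn from a finitely supported distribution $P_i$ on $[\alpha,\omega]$. Draws are independent. The bandit is *riskless* if every $P_i$ is a point mass.

After each round, every member of an infinite population observes the action and payoff of one uniformly sampled individual. If $p\in\Delta(A)$ is the distribution of actions, write
$$\bar\pi=\sum_i p_i\pi_i,\qquad v_i(p)=p_i(\pi_i-\bar\pi).$$
Thus $v$ is the replicator vector field. For a vector $y$ and $S\subset A$, put $y(S)=\sum_{i\in S}y_i$. The interior of a simplex is denoted by $\Delta^\circ$.

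## 3 Rules and Societies

Improving rules are imitating [10, Lemma 1]. We consider those that ignore the names of actions. Such a rule is described by the probability $F(\xi,\xi')$ of adopting the sampled action when one's own payoff is $\xi$ and the sampled payoff is $\xi'$. By [10, Theorem 1 and Corollary 1], $F$ is improving and non-stationary if and only if
$$F(\xi,\xi')=g(\xi,\xi')+\sigma\,(\xi'-\xi)^+ \tag{1}$$
for a symmetric function $g\ge0$ and a number $\sigma\in(0,\frac1{\omega-\alpha}]$.

From now on a *rule* means a rule of the form (1). We call $\sigma$ its *rate* and $g$ its *background switching*. The rule is dominant if $\sigma=\frac1{\omega-\alpha}$ [10, Proposition 1], and it is a proportional imitation rule if $g=0$. It is *monotone* if $F$ is nonincreasing in $\xi$ and nondecreasing in $\xi'$.

A *society* consists of finitely many types $\theta$ with population shares $w_\theta>0$. Type $\theta$ permanently uses a rule $F^\theta$ with rate $\sigma_\theta$. A *state* $x$ specifies the distribution of actions $x^\theta\in\Delta(A)$ within each type, so that $p=\sum_\theta w_\theta x^\theta$. Where $p_i>0$, put $h^\theta_i=x_i^\theta/p_i$.

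Let $f^\theta_{ij}$ be the expectation of $F^\theta$ under $P_i\times P_j$. Then $f^\theta_{ij}-f^\theta_{ji}=\sigma_\theta(\pi_j-\pi_i)$. Marking next round's values by $+$, the dynamic is
$$x_i^{\theta+}=x_i^\theta+\sum_{j}\left(x_j^\theta p_if^\theta_{ji}-x_i^\theta p_jf^\theta_{ij}\right). \tag{2}$$
Equivalently, $x^{\theta+}=x^\theta\Pi^\theta$, where the stochastic matrix $\Pi^\theta$ has entries $\Pi^\theta_{ij}=p_jf^\theta_{ij}$ for $j\neq i$, and $\Pi^\theta_{ii}\ge p_i$. Note that
$$p\,\Pi^\theta=p+\sigma_\theta v(p). \tag{3}$$
Each type on its own would therefore follow the discrete replicator dynamic.

Rounds are numbered $t=0,1,\dots$. A trajectory *learns* if $\bar\pi(t)\to\max\{\pi_i:p_i(0)>0\}$.

## 4 A Preliminary Lemma

In this section and the next we discard actions that are initially absent. The others remain present, since $p_i^+\ge p_i^2$. We also merge actions with identical payoff distributions, which is compatible with (2), and label the actions so that $\pi_1\le\dots\le\pi_n$. Then
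$$f^\theta_{ij}>0\quad\text{whenever } i<j. \tag{4}$$
Indeed, otherwise (1) implies that the payoff of $j$ is almost surely at most that of $i$. Since $\pi_j\ge\pi_i$, this forces $P_i=P_j$.

**Lemma 1** *If $x^\theta(t)-p(t)\to0$ for every $\theta$, then the trajectory learns.*

**Proof.** Let $\bar\sigma=\sum w_\theta\sigma_\theta$ and $\mathrm{Var}=\sum_i p_i(\pi_i-\bar\pi)^2$. By (3), $p^+-p=\bar\sigma v+o(1)$, and so $\bar\pi^+-\bar\pi=\bar\sigma\,\mathrm{Var}+o(1)$.

If $\bar\pi$ did not converge, it would cross some level $c\notin\{\pi_1,\dots,\pi_n\}$ downwards infinitely often. Along these rounds $\mathrm{Var}\to0$ and $\bar\pi\to c$, which contradicts $\mathrm{Var}\ge\min_i(\pi_i-\bar\pi)^2$. Hence $\bar\pi$ converges. It follows that $\mathrm{Var}\to0$, $v\to0$ and $p^+-p\to0$.

Suppose that $\lim\bar\pi<\pi_n$. Put $\ell_\theta=\sum_{j<n}p_jf^\theta_{nj}$. For some $\epsilon>0$ and all large $t$,
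$$\sum_{j<n}x^\theta_jf^\theta_{jn}=\ell_\theta+\sigma_\theta(\pi_n-\bar\pi)+o(1)\ge \ell_\theta+\epsilon .$$
Thus $x_n^{\theta+}\ge(1-\ell_\theta)x_n^\theta+(\ell_\theta+\epsilon)p_n$. With $W=\sum_\theta w_\theta x_n^\theta/(\ell_\theta+\epsilon)$ this gives
$$\sum_\theta \frac{w_\theta x_n^{\theta+}}{\ell_\theta+\epsilon}\ge(1+\epsilon)W-p_n+p_n=(1+\epsilon)W .$$
Since $\ell_\theta^+-\ell_\theta\to0$, eventually $W^+\ge(1+\epsilon/2)W$. This is impossible because $0<W\le1/\epsilon$. ∎

## 5 Societies That Learn

**Theorem 1** *A trajectory of a society learns in each of the following cases:*

*i) all rules have the same rate;*

*ii) all rules are proportional imitation rules;*

*iii) there are two actions, or the bandit is riskless and all rules are monotone;*

*iv) the trajectory converges.*

In case i) the reason is that an individual's action reveals less and less about her rule.

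**Proof.** i) Let $\mathrm{KL}$ denote relative entropy. The mutual information between type and action, $I(x)=\sum_\theta w_\theta\mathrm{KL}(x^\theta\|p)$, is continuous in $x$. By (3), $\hat p=p\,\Pi^\theta$ does not depend on $\theta$. Applying the log-sum inequality to each column of $\Pi^\theta$ gives
$$I(x^+)+\mathrm{KL}(p^+\|\hat p)=\sum_\theta w_\theta\mathrm{KL}(x^\theta\Pi^\theta\|p\,\Pi^\theta)\le I(x).$$
So $I$ is nonincreasing, and $I(x^+)=I(x)$ at every limit point $x$ of the trajectory. At such a point, equality in the log-sum inequality makes $h^\theta$ constant on $\{i:p_i\Pi^\theta_{ij}>0\}$ for each $j$. By (4) and $\Pi^\theta_{jj}\ge p_j$, it is constant on the support of $p$. Hence $x^\theta=p$ at every limit point, and Lemma 1 applies.

ii) Here $f^\theta_{ij}/\sigma_\theta$ does not depend on $\theta$. Let $W=\sum_\theta w_\theta x_n^\theta/\sigma_\theta$. By (2), $W^+-W=p_n(\pi_n-\bar\pi)$. So $W$ is nondecreasing and bounded, and $p_n\ge W(0)\min_\theta\sigma_\theta>0$ in all rounds. Therefore $\sum_t(\pi_n-\bar\pi(t))<\infty$.

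iii) Apart from trivial cases, $\pi_n>\pi_{n-1}$. Under either assumption,
$$f^\theta_{jn}\ge f^\theta_{n-1,n}>f^\theta_{n,n-1}\ge f^\theta_{nj}\qquad(j<n).$$
For $W=\sum_\theta w_\theta x^\theta_n/f^\theta_{n-1,n}$, equation (2) gives
$$W^+-W\ge(1-p_n)\sum_\theta w_\theta x_n^\theta\left(1-f^\theta_{n,n-1}/f^\theta_{n-1,n}\right).$$
As in ii), $p_n$ is bounded away from zero and $\sum_t(1-p_n(t))<\infty$.

iv) The limit $x$ is a rest point. Restrict attention to the support of its $p$ and fix $\theta$. The flows $J_{ij}=x_i^\theta p_jf^\theta_{ij}$ balance at every action, and $J_{ij}>0$ implies $h_i^\theta,h^\theta_j>0$. Using $r-1\ge\log r$,
$$\sigma_\theta(x^\theta\!\cdot\pi-\bar\pi)=\sum_{i,j}p_ip_jf^\theta_{ij}(h^\theta_j-h^\theta_i)\ \ge\sum_{J_{ij}>0}J_{ij}\log\frac{h^\theta_j}{h^\theta_i}=0 .$$
Equality requires $h_i^\theta=h_j^\theta$ whenever $f^\theta_{ij}>0$. The numbers $x^\theta\cdot\pi-\bar\pi$ average to zero, so equality holds for every $\theta$. By (4), $x^\theta=p$, and Lemma 1 applies. ∎

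## 6 Small Payoff Differences

To see what can happen outside these cases, we let background switching be much faster than payoff-driven switching.

In this section and in the Appendix, $\pi_i\ge0$ denotes a *rescaled* payoff, and $v$ is computed from rescaled payoffs. Action $i$ actually pays $\alpha+\lambda^2\pi_i$ for sure, where $\lambda>0$ is small.

For each type, fix a symmetric matrix $c^\theta\ge0$ whose positive entries form a connected graph on $A$. If the $\pi_i$ are distinct, let $g^\theta$ equal $\lambda c^\theta_{ij}$ at the payoff pair of actions $i\ne j$, and zero elsewhere. For small $\lambda$ this defines a rule, and
$$f^\theta_{ij}=\lambda c_{ij}^\theta+\lambda^2\sigma_\theta(\pi_j-\pi_i)^+ .$$

Let $Z$ be the space of vectors with sum zero. For $p\in\Delta^\circ(A)$ define
$$(L^\theta h)_i=\sum_jc^\theta_{ij}p_ip_j(h_i-h_j),$$
and let $R^\theta=R^\theta(p)$ be the inverse of $L^\theta$ on $Z$. The *reduced field* of the society is
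$$u(p)=\arg\min_{u\in Z}\ \sum_\theta w_\theta\,(u-\sigma_\theta v)\cdot R^\theta(u-\sigma_\theta v). \tag{5}$$
This formula makes sense for all $\pi$, distinct or not, and is smooth in $(p,\pi)$. Finally, put $\mathcal E=\sum_\theta w_\theta\sum_ip_i(h_i^\theta-1)^2$.

**Lemma 2** *Let $K\subset\Delta^\circ(A)$ be compact, and suppose that solutions of $\dot p=u(p)$ starting in $K$ stay in $\Delta^\circ(A)$ during $[0,T]$. There is $C_0>0$ such that the following holds for all small $\lambda$. If $p(0)\in K$ and $\mathcal E(0)\le C_0^2\lambda^2$, then for $1\le t\le T/\lambda^2$ we have $\mathcal E(t)<C_0^2\lambda^2$, $p(t)-p(t-1)=O(\lambda^2)$, and $p(t)$ is within $O(\lambda)$ of the solution from $p(0)$ at time $\lambda^2t$. The estimates are uniform.*

**Proof.** Take a compact neighborhood $K'\subset\Delta^\circ(A)$ of these solutions. While $p\in K'$ and $\mathcal E\le C_0^2\lambda^2$, equation (2) reads
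$$x^{\theta+}-x^\theta=-\lambda L^\theta h^\theta+\lambda^2\sigma_\theta v+O(\lambda^3), \tag{6}$$
and this increment is $O(\lambda^2)$. By connectedness there is $\kappa>0$ such that, on $K'$, $h\cdot L^\theta h\ge\kappa\sum p_ih_i^2$ whenever $\sum p_ih_i=0$. Since $\sum_\theta w_\theta(h^\theta-\mathbf 1)=0$,
$$\mathcal E^+=\mathcal E+2\sum_\theta w_\theta(h^\theta-\mathbf 1)\cdot(x^{\theta+}-x^\theta)+O(\lambda^4)\le(1-2\kappa\lambda)\mathcal E+C_1\lambda^2\sqrt{\mathcal E}+O(\lambda^4),$$
where $C_1>0$ does not depend on $C_0$. With $C_0=C_1/\kappa$ we obtain $\mathcal E^+<C_0^2\lambda^2$ for small $\lambda$.

Let $N^\theta=(\sum_{\theta'} w_{\theta'}R^{\theta'})^{-1}w_\theta R^\theta$. These operators sum to the identity on $Z$, and $u=\sum\sigma_\theta N^\theta v$. The vector $R^\theta L^\theta h^\theta$ is the orthogonal projection of $h^\theta$ on $Z$, and $\sum w_\theta h^\theta=\mathbf 1$. Hence (6) yields
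$$\sum_\theta N^\theta(x^{\theta+}-x^\theta)=\lambda^2u(p)+O(\lambda^3).$$
It follows that $\tilde p=p+\sum_\theta N^\theta(x^\theta-p)$ satisfies $\tilde p=p+O(\lambda)$ and $\tilde p^+=\tilde p+\lambda^2u(\tilde p)+O(\lambda^3)$. Gronwall's inequality gives the approximation, and in particular shows that $p$ stays in $K'$. ∎

A *test* consists of a nonempty proper subset $S\subset A$, a rate, and a function
$$Q(p)=\sum_{i\in S,\,j\notin S}c_{ij}p_ip_j,\qquad c_{ij}\ge0\text{ not all zero}.$$
It stands for a type that switches freely within $S$ and within the complement of $S$, but rarely between the two.

**Lemma 3** *Consider finitely many tests $(S_\theta,\sigma_\theta,Q_\theta)$ such that no nonzero $u\in Z$ has $u(S_\theta)=0$ for all $\theta$. For any prescribed shares $w_\theta$, the field*
$$\arg\min_{u\in Z}\ \sum_\theta\frac{\big(u(S_\theta)-\sigma_\theta v(S_\theta)\big)^2}{Q_\theta(p)} \tag{7}$$
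*is a locally uniform limit of reduced fields of societies with these shares and rates.*

**Proof.** Let $c^\theta_{ij}$ be $w_\theta$ times the coefficient in $Q_\theta$ if $S_\theta$ separates $i$ from $j$, and let it be $\Lambda$ otherwise. For $u\in Z$,
$$u\cdot R^\theta u=\max_h\,(2u\cdot h-h\cdot L^\theta h).$$
As $\Lambda\to\infty$, this decreases to the maximum over those $h$ that are constant on $S_\theta$ and on its complement. That maximum is $u(S_\theta)^2/(w_\theta Q_\theta)$. The convergence is locally uniform by Dini's theorem. The limiting quadratic form in (7) is positive definite, so the minimizers converge as well. ∎

## 7 The Drawback of Unequal Rates

Formula (7) shows how improving rules can work against each other. Let $\pi=(0,1,2)$, and take a test on $\{1\}$ with rate $\sigma$ and a test on $\{2\}$ with rate $\sigma'$. Then $u_1=\sigma v_1$ and $u_2=\sigma'v_2$, and the best action absorbs the difference. At $p=(0.6,0.3,0.1)$ the average payoff changes at speed $0.6\sigma-0.15\sigma'$, which is negative if $\sigma'>4\sigma$.

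This shows only a momentary loss, and it needs very different rates. The main theorem removes both limitations.

**Theorem 2** *Let $0<\sigma<\sigma'\le\frac1{\omega-\alpha}$ and $\mu,\eta\in(0,1)$. Let $m$ be the smallest integer greater than $4\sigma'/(\sigma'-\sigma)$. There exist*

- *a society in which a share $\mu$ uses rules with rate $\sigma$ and the rest use rules with rate $\sigma'$,*
- *a riskless bandit with $3m+7$ actions and distinct payoffs, whose best, second best and worst actions $*$, $a$ and $b$ satisfy $\pi_*-\pi_a\le\eta\,(\pi_*-\pi_b)$, and*
- *an open set of interior initial states, containing a state with $x^\theta=p$ for all $\theta$,*

*such that along every trajectory starting in this set*

*i) $p_a(0)>1-\eta$,*

*ii) $p_b(t)>1-\eta$ for all sufficiently large $t$, and*

*iii) $p_*(t)\to0$ exponentially fast.*

The proof is in the Appendix. By Theorem 1 iv), none of these trajectories converges. Combining the two theorems gives a complete answer in terms of rates.

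**Corollary 1** *Let $\Sigma\subset(0,\frac1{\omega-\alpha}]$ be nonempty. All societies with rates in $\Sigma$ learn, from all states and in all bandits with any finite number of actions, if and only if $\Sigma$ has exactly one element.*

The proof of Theorem 2 rests on three observations. First, overlapping tests can amplify the difference $\sigma'-\sigma$ by a factor of order $m$, which is enough to reverse selection. Second, a test dominates (7) when its $Q$ is small, so the frequencies of rare actions determine which tests are in force. Third, further tests can make these rare actions oscillate in a prescribed way. We choose the oscillation so that on average it moves the population from $a$ to $b$.

## 8 Discussion

Schlag selects his rule in two steps. He first maximizes the rate, and then removes background switching. Theorem 1 shows that either step, if taken by everybody, protects a mixed population. The two protections differ in robustness. By Theorem 2, rates that are merely close to the maximum guarantee nothing uniformly in the number of actions. Proportional imitators need not agree on a rate at all, and so need not agree on the payoff bounds $\alpha$ and $\omega$. This is an additional argument for never imitating someone who did worse.

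It matters that individuals keep their rules. If rules were redrawn independently in each round, the population would follow the replicator dynamic with the average rate.

Theorem 2 is an existence result, and we do not claim that failure is typical. It uses many types, and rules tailored to the bandit. By Theorem 1 iii), non-monotone rules are unavoidable in a riskless example. We do not know whether monotone rules can fail in a risky bandit, nor the smallest number of actions that permits failure.

The closest earlier work concerns positive results. Björnerstedt and Schlag [1], as summarized in [10, Appendix B], let different rules compete in bandits with two actions. Sawa and Zusai [9] study imitators with different aspiration levels and show that actions become independent of aspiration levels in the long run. The idea of asymptotic independence in Theorem 1 i) is theirs. Here it is obtained for arbitrary background switching, and Theorem 2 shows that it can fail once rates differ. Zusai [11] extends stability results for potential games to persistently heterogeneous populations, under admissibility conditions on the dynamics. Golman [3] shows that mixing learning rules can change which equilibrium of a game is selected. In Theorem 2 there is no strategic interaction, and the unique optimum is lost.

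Dominated strategies are known to survive under other dynamics. Hofbauer and Sandholm [5] obtain this for innovative dynamics in games with cycles. Mertikopoulos and Viossat [6] obtain it for imitation protocols that favor rare or frequent strategies, in some cases with constant payoffs. In the present model sampling is uniform, and each rule by itself generates exactly the replicator dynamic, the standard example of a dynamic that eliminates such strategies (Nachbar [7]).

The conclusion resembles Parrondo's paradox [4]. Two techniques are borrowed from elsewhere. The separation of time scales in Lemma 2 follows weak selection arguments in population genetics (Nagylaki [8]). The use of oscillating feedback where static feedback cannot work comes from control theory (Coron [2]).

## A The Proof of Theorem 2

The best action $*$ is added only in the last step. Until then we pass through several approximations, each of which preserves the following property.

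Given a smooth vector field and open sets $G_0$ and $G_1$, a *trap from $G_0$ to $G_1$* is a compact set $K$ together with a time $T>0$ such that

- the interior of $K$ meets $G_0$,
- solutions from $K$ exist on $[0,2T]$ and lie in the interior of $K$ at time $T$, and
- these solutions lie in $G_1$ throughout $[T,2T]$.

By continuous dependence, a trap remains a trap for every smooth field that is close enough to the given one on a compact neighborhood of these solutions.

### A.1 Actions and tests

There is a set $M$ of $m\ge5$ *main actions*, which includes $a$ and $b$. There is also a set $C$ of $2m+6$ *signals*:

- a set $\mathcal R$ of $2m$ regime signals;
- a signal $e$ and two clock signals $k_1,k_2$;
- two sensors $\hat a,\hat b$ and a residual signal $o$.

Put $C'=\mathcal R\cup\{e,k_1,k_2\}$. For now, $\pi_a=\pi_e=1$ and all other rescaled payoffs are zero.

For small $\delta>0$ we use coordinates $z\in\Delta^\circ(M)$, $s>0$ and $q\in\Delta^\circ(C)$, defined by
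$$p_i=(1-\delta s)z_i\quad(i\in M),\qquad p_k=\delta s\,q_k\quad(k\in C).$$
As $\delta\to0$, $\bar\pi$ tends to $z_a$. The main components of $v$ tend to $v_a(z)=z_a(1-z_a)$ and $v_i(z)=-z_az_i$ for $i\neq a$.

Let $d=\sigma'-\sigma$ and substitute $u=\sigma v+d\,y$ in (7). Up to the common factor $d^2$, a *low* test (rate $\sigma$) contributes $y(S)^2/Q$, and a *high* test (rate $\sigma'$) contributes $(y(S)-v(S))^2/Q$. We call $0$ and $v(S)$ the respective *targets*. We use four kinds of tests.

**(T1)** There is a low test on $M$ with $Q=\tau\,p(M)p(C)$. We work in the limit $\tau\to0$, which imposes $y(M)=y(C)=0$. The other tests will be positive definite on this subspace, so for fixed $\delta$ the minimizers converge locally uniformly as $\tau\to0$.

**(T2)** For $i\in M$, let $i'=a$ if $i\ne a$, and let $a'=b$. For each $i$ form two pairs $(i,j)$, one with $j=i'$ and one with some $j\in M\setminus\{i,i'\}$. Identify these $2m$ pairs with the signals $r\in\mathcal R$. *Regime* $r=(i,j)$ consists of a high test on $\{i'\}$ and low tests on the sets $\{j,l\}$, $l\in M\setminus\{i,j\}$. Each of its tests has $Q=p(S)\,p_r$.

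Exactly one zero-sum vector on $M$ meets all targets of regime $r$, namely
$$y^r=\pm v_{i'}\big(\mathbf 1-2\cdot\mathbf 1_{\{j\}}-(m-2)\mathbf 1_{\{i\}}\big), \tag{8}$$
where the sign is negative if and only if $j=i'$.

**(T3)** For each $k\in C\setminus\{o\}$ there is a low test on $\{k\}$ with $Q=p_k\,p(M)$.

**(T4)** For $k\in C\setminus\{o\}$, let $i=i(k)$ be $b$ if $k=\hat b$, and $a$ otherwise. There are finitely many pairs of tests, chosen in A.4, on the sets
$$S_1=\{i,k\},\qquad S_2=(M\setminus\{i\})\cup\{k\}.$$
In each pair one test is high and the other low. Both have the same function
$$Q=\sum_{j\in M\setminus\{i\}}c_jp_ip_j+\delta^{-2}\sum_{l\in C\setminus\{k\}}c_lp_kp_l,\qquad c\ge0,\ c\neq0 .$$
This is allowed because both $S_1$ and $S_2$ separate the two actions in each product. As $\delta\to0$, $Q$ tends to $c\cdot\Phi_k$, where
$$\Phi_k=\Big((z_iz_j)_{j\in M\setminus\{i\}},\ (s^2q_kq_l)_{l\in C\setminus\{k\}}\Big).$$

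We now compute the resulting field. Since $y(M)=0$, a pair in (T4) with targets $\tau_1,\tau_2$ contributes
$$\frac{(y_k+y_i-\tau_1)^2+(y_k-y_i-\tau_2)^2}{Q}=\frac2Q\Big(y_i-\frac{\tau_1-\tau_2}2\Big)^2+\frac2Q\Big(y_k-\frac{\tau_1+\tau_2}2\Big)^2 .$$
The minimization therefore splits into one problem for the main actions and one for each $y_k$ with $k\ne o$.

In the main problem, the weights from (T2) are of order $1/\delta$ and those from (T4) are bounded. The minimizer thus converges to the zero-sum vector $y(z,q_{\mathcal R})$ that minimizes
$$\sum_{r\in\mathcal R}\frac1{q_r}\sum_{S\text{ in regime }r}\frac{(y(S)-\text{target})^2}{z(S)} . \tag{9}$$

For a signal $k\neq o$, summing over its pairs gives
$$y_k=\frac{\sum(\tau_1+\tau_2)/Q}{1/(p_k\,p(M))+\sum2/Q}.$$
Here $\tau_1+\tau_2\to\pm v_{i(k)}(z)$, and we choose the sign by deciding which test of the pair is high. So $y_k/(\delta s)\to q_k\,v_{i(k)}(z)\sum\pm1/(c\cdot\Phi_k)$.

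Consequently, as $\delta\to0$ the field converges locally uniformly to
$$\dot z=Y(z,q_{\mathcal R}):=\sigma v(z)+d\,y(z,q_{\mathcal R}),\qquad \dot s=\sigma s\,(q_e-z_a), \tag{10}$$
$$\dot q_k=q_k\big[\sigma(\pi_k-q_e)+d\,v_{i(k)}(z)\,\psi_k\big],\qquad k\in C\setminus\{o\}. \tag{11}$$
We are free to choose $\psi_k$ in the linear span $\mathcal F_k$ of the functions $1/(c\cdot\Phi_k)$.

The next three steps choose the $\psi_k$ so that (10)–(11) has a trap from $\{z_a>1-\eta/2\}$ to $\{z_b>1-\eta/2\}$.

### A.2 The regimes can overcome selection

Let $\mathcal D=\{z\in\Delta^\circ(M):z_b>(1-z_a)/2\}$.

**Claim.** *For every $z\in\mathcal D$ and every nonzero zero-sum vector $\ell\in\mathbb R^M$ there is $q_{\mathcal R}\in\Delta^\circ(\mathcal R)$ with $\ell\cdot Y(z,q_{\mathcal R})<0$.*

Normalize so that $\max_l|\ell_l|=|\ell_i|=1$. The inner product of $\ell$ with the bracket in (8) is $-2\ell_j-(m-2)\ell_i$. It has absolute value at least $m-4$, and its sign does not depend on $j$.

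On $\mathcal D$ we have $|v_{i'}|\ge v_a/2$ and $\sum_l|v_l|=2v_a$. The two regimes $(i,j)$ have opposite signs in (8), so one of them satisfies
$$\ell\cdot(\sigma v+d\,y^r)\le v_a\big(2\sigma-d(m-4)/2\big)<0 .$$
The last inequality is equivalent to $m>4\sigma'/d$.

The minimizer of (9) depends only on the ratios of the $q_r$. It tends to $y^r$ when $q_r\to0$ with the other coordinates fixed. This proves the claim.

### A.3 An ideal law for the signals

In this step we keep (10), but prescribe the motion of $q'=(q_k)_{k\in C'}$ freely.

Choose $z^0,z^1\in\mathcal D$ with $z_a^0>1-\eta/2$ and $z^1_b>1-\eta/2$. Let $V$ be the logarithmic barrier of the polytope $\mathcal D$ minus its tangent plane at $z^1$. Then $V$ is smooth and strictly convex, has compact sublevel sets, and attains its minimum $0$ at $z^1$.

Choose $\epsilon>0$ such that $V\le3\epsilon$ implies $z_b>1-\eta/2$. Choose $\bar V>V(z^0)+3\epsilon$ and put
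$$\mathcal B=\{V\le\bar V+\epsilon\},\qquad\mathcal S=\{\epsilon\le V\le\bar V+\epsilon\}.$$

By the claim and compactness, there are points $q^1,\dots,q^J\in\Delta^\circ(\mathcal R)$ and a smooth partition of unity $(\nu_j)$ on $\mathcal D$ such that
$$\sum_j\nu_j(z)\,\nabla V(z)\cdot Y(z,q^j)<0\qquad(z\in\mathcal S).$$
Divide the circle into consecutive arcs of relative lengths $\nu_j(z)$. Take the step function of the angle $\varphi$ that equals $q^j$ on the $j$th arc, and convolve it with a narrow smooth probability kernel. The result $\gamma(z,\varphi)$ is smooth and takes values in the convex hull of the $q^j$. It differs from the step function only on a set of angles of arbitrarily small measure. For a narrow enough kernel, the mean $\bar H(z)$ over $\varphi$ of
$$H(z,\varphi)=\nabla V(z)\cdot Y(z,\gamma(z,\varphi))$$
is therefore negative on $\mathcal S$.

Take $\beta>0$ with $10\beta<z_a<1-10\beta$ on $\mathcal B$. Replace $q'$ by coordinates $(\rho,\varphi,\zeta)$ defined by
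$$(q_{k_1},q_{k_2})=\beta\,(2+\rho\cos\varphi,\ 2+\rho\sin\varphi),$$
$$q_{\mathcal R}=\beta\,\gamma(z,\varphi)+\zeta_{\mathcal R},\qquad q_e=z_a-\beta\log s+\zeta_e .$$
If $z\in\mathcal B$, $|\log s|\le1$, $|\rho-1|\le\frac12$ and $\zeta$ is small, these frequencies are positive and sum to less than one. The *ideal system* consists of (10) and
$$\dot\varphi=\Omega,\qquad\dot\rho=1-\rho,\qquad\dot\zeta=-\zeta .$$

Let $U(z,\varphi)$ be smooth and periodic in $\varphi$ with $\partial_\varphi U=H-\bar H$, and put $\tilde V=V-U/\Omega$. Then
$$\frac{d\tilde V}{dt}=\bar H(z)+O(|\zeta|)+O(1/\Omega),\qquad\frac{d\log s}{dt}=\sigma(\zeta_e-\beta\log s).$$
Choose $\Omega$ large and $\epsilon'<\beta$ small. Then $|\tilde V-V|<\epsilon$ on $\mathcal B$, and $\tilde V$ decreases at a uniform rate whenever $z\in\mathcal S$ and $|\zeta|\le\epsilon'$. The field points strictly inward on the boundary of the compact set
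$$K_0=\{z\in\mathcal B,\ \tilde V\le\bar V,\ |\log s|\le1,\ |\rho-1|\le\tfrac12,\ |\zeta|\le\epsilon'\}.$$
After a uniformly bounded time, all solutions from $K_0$ satisfy $\tilde V\le2\epsilon$, and hence $V\le3\epsilon$, forever. So $K_0$ is a trap for the ideal system.

### A.4 Implementing the ideal law

Let $\mathcal N$ be a compact neighborhood, in the coordinates $(z,s,q')$, of the solutions from $K_0$. For $i\in\{a,b\}$ let $\bar q_i(z,s)$ be the root in $(0,\frac12)$ of
$$s^2\,\bar q_i(1-\bar q_i)=\kappa_0\,z_i(1-z_i). \tag{12}$$
For small $\kappa_0>0$, these roots exist and are smooth on $\mathcal N$, and setting $q_{\hat a}=\bar q_a$ and $q_{\hat b}=\bar q_b$ leaves $q_o>0$. Let $\mathcal G$ be the resulting graph over $\mathcal N$.

**Claim.** *For each $k\in C'$, the restrictions of the functions in $\mathcal F_k$ are uniformly dense in the continuous functions on $\mathcal G$.*

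Differentiate $1/(c\cdot\Phi_k)$ repeatedly with respect to $c$ at $c=\mathbf 1$. This shows that the closure of $\mathcal F_k$ contains $1/(\mathbf 1\cdot\Phi_k)$ times every polynomial in $\Phi_k/(\mathbf 1\cdot\Phi_k)$. By the Stone–Weierstrass theorem, it suffices to show that the ratios of the components of $\Phi_k$ determine the point of $\mathcal G$.

We use an elementary fact. Positive numbers $r,r'$ with $r+r'<1$ are determined by
$$\vartheta=\frac{r'}{1-r}\qquad\text{and}\qquad\frac{r(1-r)}{r'(1-r')}=\frac{r}{\vartheta(1-\vartheta+\vartheta r)},$$
because the last expression is strictly increasing in $r$ when $0<\vartheta<1$.

The ratios of the components of $\Phi_k$ give $z_j/(1-z_a)$ for $j\ne a$ and $q_l/(1-q_k)$ for $l\ne k$. By (12) they also give
$$\frac{s^2q_k(1-q_k)}{z_a(1-z_a)}=\kappa_0\,\frac{q_k(1-q_k)}{q_{\hat a}(1-q_{\hat a})}.$$
Applied to $(q_k,q_{\hat a})$, the fact determines $q_k$ and hence all of $q$. Then (12) determines the ratio of $z_a(1-z_a)$ to $z_b(1-z_b)$. Applied to $(z_a,z_b)$, the fact determines $z_a$ and hence all of $z$. Finally (12) determines $s$. This proves the claim.

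Since $q_kv_a>0$, we can choose $\psi_k$ for $k\in C'$ so that, on $\mathcal G$, equation (11) is as close to the ideal law as we like. Fix a choice for which $K_0$ is still a trap. By Gronwall's inequality there is a small $\epsilon''>0$ such that the trap conditions for $(z,s,q')$ continue to hold however the sensors move within the band
$$|q_{\hat\imath}-\bar q_i(z,s)|\le\epsilon'',\qquad i\in\{a,b\}. \tag{13}$$
We take $\epsilon''$ so small that $0<q_{\hat\imath}<\frac12$ and $q_o>0$ in this band.

For the sensors choose
$$\psi_{\hat\imath}=\Gamma\,\mathrm{sign}(v_i)\left[\frac{\kappa_0}{s^2q_{\hat\imath}(1-q_{\hat\imath})}-\frac1{z_i(1-z_i)}\right].$$
This belongs to $\mathcal F_{\hat\imath}$, because $v_i$ has constant sign and both denominators are sums of components of $\Phi_{\hat\imath}$. The bracket is positive on the lower edge of (13) and negative on the upper edge. The equations for $(z,s,q')$ do not involve $\Gamma$. So for large $\Gamma$ the field points strictly into the band, everywhere over $\mathcal N$. The part of the band that lies over $K_0$ is then a trap for (10)–(11).

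### A.5 The society

Fix a small $\delta$, and then a small $\tau$ in (T1). The field (7) now has a trap from $\{p_a>1-\eta\}$ to $\{p_b>1-\eta\}$. By Lemma 3, so does the reduced field of a society with one type for each test and with any prescribed shares. We make three modifications.

1. Split each type into two identical *twins* of equal share. This does not change (5).
2. Add two types $\theta_-$ and $\theta_+$ with a common share $w_0<\min(\mu,1-\mu)$, rates $\sigma$ and $\sigma'$, and $c_{ij}\equiv c_0$. Their operators $R^\theta$ tend to zero as $c_0\to\infty$, so the trap persists for large $c_0$. The other shares are prescribed so that rate $\sigma$ has total share $\mu$.
3. Keep $\pi_a=1$ and $\pi_b=0$, and move the other payoffs slightly so that they are distinct and lie in $(0,1)$.

Let $(K,T)$ be a trap of the resulting reduced field. Apply Lemma 2 with horizon $2T$, taking $\lambda$ small and such that $N=T/\lambda^2$ is an integer. Let
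$$\mathcal K=\{x:p\in K,\ \mathcal E\le C_0^2\lambda^2\}.$$
Every trajectory of (2) from $\mathcal K$ lies in the interior of $\mathcal K$ in round $N$, and has $p_b>1-\eta$ in rounds $N,\dots,2N$.

### A.6 The best action dies out

Assign an action $j(\theta)\in\{a,b\}$ to each type. In each pair of twins one receives $a$ and the other $b$. Let $j(\theta_-)=a$ and $j(\theta_+)=b$. We first show that, on average, types underuse their assigned actions. All constants below are independent of $\lambda$.

For twins $\theta,\theta'$ put $D=x^\theta-x^{\theta'}$. For the two added types put $D=x^{\theta_+}-x^{\theta_-}-\lambda d\,v/c_0$. Their common operator $L$ satisfies $L(y/p)=c_0y$ for $y\in Z$, where division is componentwise. In both cases (6) therefore gives
$$D^+=D-\lambda L(D/p)+O(\lambda^3).$$
On $Z$ with the norm $(\sum D_i^2/p_i)^{1/2}$, the map $D\mapsto L(D/p)$ is self-adjoint with eigenvalues at least $\kappa$. The norm changes by a factor $1+O(\lambda^2)$ per round, and $D(0)=O(\lambda)$. Hence, for $t\le 2N$,
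$$D(t)=O(\epsilon_t),\qquad\epsilon_t:=\lambda(1-\kappa\lambda/2)^t+\lambda^2 .$$

Since $\sum w_\theta h_a^\theta=\sum w_\theta h_b^\theta=1$, we obtain
$$B:=\sum_\theta w_\theta h^\theta_{j(\theta)}-1=\frac12\sum_\theta\pm\, w_\theta(h^\theta_a-h^\theta_b)=-\frac{w_0d}{2c_0}\lambda+O(\epsilon_t). \tag{14}$$
Here the sign is positive when $j(\theta)=a$. The twins cancel up to $O(\epsilon_t)$, and we have used $v_a/p_a-v_b/p_b=1$.

Now add the action $*$ with rescaled payoff $1+\eta$. For type $\theta$, set background switching equal to $\frac12$ between $*$ and $j(\theta)$, and equal to zero between $*$ and every other action. For small $\lambda$ these are still rules, with the same rates.

For a state $x$, let $\hat x$ be obtained by conditioning each $x^\theta$ on not playing $*$. Put
$$\mathcal K^*=\{x:\hat x\in\mathcal K,\ p_*\le\varrho\}.$$
For fixed $\lambda$ and $\varrho\to0$, the first $2N$ rounds from $x\in\mathcal K^*$ approach those from $\hat x$ uniformly. So for $\varrho$ small enough, depending on $\lambda$, trajectories from $\mathcal K^*$ satisfy $\hat x(N)\in\mathcal K$ and have $p_b>1-\eta$ in rounds $N,\dots,2N$. They also satisfy (14) and $p^+-p=O(\lambda^2)$ up to round $2N$.

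By (2),
$$x_*^{\theta+}=x_*^\theta\big(1-\tfrac12p_{j(\theta)}\big)+p_*\big(\tfrac12x^\theta_{j(\theta)}+O(\lambda^2)\big).$$
Let $W=\sum_\theta w_\theta x_*^\theta/p_{j(\theta)}$. It lies between $p_*$ and a constant multiple of $p_*$. By (14), for some constant $c>0$,
$$W^+=\big(1+O(\lambda^2)\big)\Big(W+p_*\big(\tfrac12B+O(\lambda^2)\big)\Big)\le\big(1-c\lambda+O(\epsilon_t)\big)W.$$
The sum of the $\epsilon_t$ over $t\le2N$ is bounded independently of $\lambda$. Therefore
$$p_*(t)\le C_2\,e^{-c\lambda t}\,p_*(0)\qquad(t\le2N).$$

Since $\lambda N=T/\lambda$, we have $p_*(N)\le p_*(0)/2$ for small $\lambda$. Thus $N$ rounds map $\mathcal K^*$ into itself and at least halve $p_*$. Iterating proves ii) and iii) for all trajectories from $\mathcal K^*$.

Finally, the interior of $K$ meets $\{p_a>1-\eta\}$. So the interior of $\mathcal K^*$ contains a state with all actions present, $p_a>1-\eta$, and $x^\theta=p$ for all $\theta$. A small neighborhood of this state is the required open set. ∎
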